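\documentclass[prl,onecolumn,notitlepage]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Poisson statistics of ground state level crossings in the
Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pacs{75.50.Lk,75.10.Nr}

\begin{abstract}
When the Gaussian bonds of the zero-field Sherrington-Kirkpatrick model are
interpolated to an independent set, the ground state passes through a sequence
of level crossings. We prove that their number for $N$ spins is self-averaging
and of order $\sqrt N\log N$, and that on the scale of their mean spacing they
converge to a Poisson process. The ground state therefore survives a bond
perturbation of strength $\epsilon$ with probability $e^{-\nu_N\epsilon}+o(1)$,
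where $\nu_N$ is of order $\sqrt N\log N$.
\end{abstract}

\maketitle

The ground state of the mean-field Ising spin glass \cite{SK} is very sensitive
to its couplings. This sensitivity, known as bond chaos
\cite{BrayMoore,KB,Chatterjee}, also controls the fluctuations of the free
energy. Aspelmeier \cite{Aspelmeier} expressed their variance exactly as an
integral of overlaps along an interpolation between two independent samples.

He compared his formula with an argument of Bouchaud, Krzakala and Martin
\cite{BKM}, which follows the ground state as the bonds are changed. In that
argument nothing happens until the bonds have moved by $N^{-1/2}$. There are thus
$\sqrt N$ level crossings in all, and adding up their effects gives energy
fluctuations $N^\mu$ with $\mu=\frac14$. Much is now known about this conclusion.
Aronow and Lopatto \cite{AL} place the variance between $N^{4/15}$ and
$N^{7/15}$, also at zero temperature, and a recent preprint \cite{OpenAI} obtains
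$\mu=\frac16$ at every positive temperature below the critical one. These results
leave the premise open. How many level crossings are there, and how are they
arranged?

In this paper we answer both questions for Gaussian bonds in zero field. The
number of crossings is of order $\sqrt N\log N$, because rearrangements on every
scale between $1$ and $N$ spins contribute comparably. Our main result is that the
crossings form a Poisson process as $N\to\infty$. This is not a consequence of
fresh noise: the interpolation is a smooth curve, determined by any short piece
of itself, and the bonds hardly change between one crossing and the next.

The method is geometric and uses neither replicas nor the Parisi formula. The
bonds with a given ground state form a convex cone, and a crossing is a passage
through one of its walls. We estimate the area of the walls by the divergence
theorem. Walls belonging to rearrangements of very different sizes are almost
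orthogonal, so their distances from the current bonds can be resampled one at a
time. This allows the number of nearby walls to fluctuate like a Poisson variable
or more strongly. Convexity excludes the second possibility.

The closest earlier work is that of Le Doussal, M\"uller and Wiese \cite{LMW}, who
computed by the replica method the mean density of the jumps caused by a varying
magnetic field. Their formula suggests a density $1/(1-q)$ for the overlap $q$
across a jump. Extrapolated down to single spins, it anticipates our logarithm.
Similar power laws are seen in simulations of hysteresis \cite{PZZ}. The scarcity
of small local fields, which we need as a tool, was predicted by stability
arguments \cite{PalmerPond,MW,Yan}, and our proof of it starts from the same idea.

Mathematically, the ground states along the interpolation are vertices of a random
planar shadow of the cut polytope. Black and Criado \cite{BC} bound the size of
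such shadows for general polytopes by comparing perimeter and edge lengths.
Combined with the order of the ground state energy, their method places the mean
number of crossings between the orders $\sqrt N$ and $N$. We know of no published
limit law for the positions of the crossings.

\paragraph{Interpolation and results.}
Let $J_{ij}$ and $J'_{ij}$, $1\le i<j\le N$, be independent standard Gaussians, and
for Ising spins $s_i$ put
\begin{align}
\mathcal H_\theta=-\frac1{\sqrt N}\sum_{i<j}J_{ij}(\theta)s_is_j,\qquad
J(\theta)=J\cos\theta+J'\sin\theta .
\end{align}
For $0\le\theta\le\pi/2$ this is the interpolation of Ref.~\cite{Aspelmeier}, with
parameter $t=\sin^2\theta$ and bond distance $\epsilon=\tan\theta$. We identify a
configuration with its global flip. A \emph{crossing} is an angle at which the
ground state changes, and its \emph{size} $k\le N/2$ is the number of spins that
flip. With $J'(\theta)=dJ(\theta)/d\theta$, the law of $(J(\theta),J'(\theta))$
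does not depend on $\theta$, so the crossings are stationary. Let $\nu_N(k)$ be the
mean number of crossings of size $k$ per unit angle, and $\nu_N=\sum_k\nu_N(k)$.

Throughout, $N$ is large, $c$ and $C$ are positive absolute constants, $\asymp$
means equality up to such constants, and $x_\pm=\max(\pm x,0)$.

\medskip\noindent\textbf{Theorem 1.}
\emph{We have $\nu_N\asymp\sqrt N\log N$. Moreover, there is an absolute constant
$B$ such that $\sum_{K\le k<BK}\nu_N(k)\asymp\sqrt N$ for all integers
$1\le K\le N/B$.}

\medskip\noindent\textbf{Theorem 2.}
\emph{As $N\to\infty$, the crossing angles multiplied by $\nu_N$ converge in law to
the Poisson process of rate one on the line. The number $\mathcal N$ of crossings
in $[0,\pi/2]$ and the overlap $q_\epsilon$ of the ground states at bond distance
$\epsilon$ satisfy}
\begin{align}
\E\Big|\frac{2\mathcal N}{\pi\nu_N}-1\Big|\to0,\qquad
\sup_{\epsilon\ge0}\big|\Prob(|q_\epsilon|=1)-e^{-\nu_N\epsilon}\big|\to0 .
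\label{conseq}
\end{align}

Besides Gaussian concentration we use two standard results. Marginals of
log-concave functions are log-concave (Pr\'ekopa \cite{Prekopa}). Point processes
of intensity one converge to the Poisson process if every finite union $I$ of
bounded intervals is empty with limiting probability $e^{-|I|}$ (Kallenberg
\cite{Kallenberg}).

\paragraph{Crossing rates.}
A \emph{cut} is a set $S$ of $k$ spins, $1\le k\le N/2$, where for $k=N/2$ we keep
one set from each complementary pair. Let $\partial S$ be the set of $k(N-k)$ bonds
leaving $S$, and $c_S(J)=\sum_{\partial S}J_{ij}$. We choose the gauge in which
the ground state at $\theta=0$ is $s\equiv1$. Then $J'$ is still an independent
standard Gaussian, while $J$ has the standard Gaussian law $\gamma$ conditioned on
the convex cone
\begin{align}
\mathcal C=\{J:\ c_S(J)\ge0\text{ for all }S\},\qquad \gamma(\mathcal C)=2^{1-N}.
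\end{align}
By convexity, an interval of angles shorter than $\pi$ contains no crossing exactly
when its endpoints have the same ground state. The \emph{wall} of $S$ is
$\mathcal C\cap\{c_S=0\}$. It carries the measure
\begin{align}
\rho_S[F]=2^{N-1}\int_{\mathcal C}F\,\delta(c_S)\,d\gamma,\qquad
\rho_S=\rho_S[1],\qquad \rho(k)=\sum_{|S|=k}\rho_S .
\end{align}

Almost surely the path never meets two walls of a cone at once. In any fixed gauge,
$c_S(J(\theta))$ is a sinusoid with uniform phase and Rayleigh amplitude,
independent of the components of $J$ and $J'$ parallel to the wall. Evaluating at
its single downward zero per period gives Rice's formula. Namely, the sum of
$F(J(\theta),J'(\theta))$ over the crossings which flip $S$, taken in the gauge of
the outgoing state, has mean per unit angle
\begin{align}
\rho_S\big[\E_{J'}\,c_S(J')_-\,F\big].\qquad\text{In particular}\quad
\nu_N(k)=\rho(k)\sqrt{\frac{k(N-k)}{2\pi}} .
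\label{rice}
\end{align}

Let $h_i=\sum_jJ_{ij}\ge0$, which is $\sqrt N$ times the local field. We write
$h(S)=\sum_{i\in S}h_i$, and similarly for other vectors. Let
$n(y)=\#\{i:h_i\le y\}$, and let $h_{(m)}$ be the $m$-th smallest field. The usual
bound on a maximum of Gaussians gives $\E\sum_ih_i\le2N^{3/2}$, hence
$\E h_{(m)}\le4\sqrt N$ for $m\le N/2$.

Moving $J$ in the direction
$D^i_{jl}=(\one_{i\in\{j,l\}}-\frac1{N-1})/(N-2)$ raises $h_i$ at unit speed and
fixes the other fields. For a bounded Lipschitz vector field $V(h)$, the divergence
theorem for $\sum_iV_iD^i$ on $\mathcal C$ gives the exact sum rule
\begin{align}
\sum_S\rho_S\big[\alpha_kV(S)+\alpha_k'V(S^c)\big]
=\E\Big[-\dv V+\frac1{N-2}\sum_iV_i\,(h_i-\bar h)\Big].
\label{sumrule}
\end{align}
Here $\bar h=\sum_jh_j/(2N-2)$,
$\alpha_k=\frac{(N-k)(N-k-1)}{(N-1)(N-2)}\in[\frac14,1]$ and
$\alpha_k'=\frac{k(k-1)}{(N-1)(N-2)}$.

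\paragraph{Soft spins.}
We show that there is an absolute constant $L\ge1$ such that
\begin{align}
\big(\E\,n(y)^p\big)^{1/p}&\le C(p+y^2) &&(p\ge1,\ y\ge0),\label{soft}\\
\sum_{|S|=k}\rho_S\big[h(S)>Lk^{3/2}\big]&\le e^{-k} &&(1\le k\le N/2).\label{good}
\end{align}
Both follow by resampling the bonds inside a set $A$ of $m$ spins. Let $W$ be the
symmetric matrix of these bonds. For $T\subset A$,
\begin{align}
c_T=h(T)-\one_T\cdot W\one_T .
\label{cT}
\end{align}

\emph{Resampling.} Suppose $m\le N/1000$. Write each bond from $i\in A$ to the
outside as the mean of these $N-m$ bonds plus a remainder. Let $\xi$ collect the
remainders and the bonds outside $A$. Under $\gamma$, the objects $W$, $\xi$ and
$h_A-W\one$ are independent, and the last has independent entries of variance
$N-m$. If $S$ contains a fraction $z$ of the spins outside $A$, then
\begin{align*}
c_S=(1-z)\,c_{A\cap S}+z\,c_{A\setminus S}+(\text{a function of }\xi).
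\end{align*}
By Eq.~\eqref{cT}, replacing $(W,h_A)$ by $(W',h_A+x\one)$ at fixed $\xi$ therefore
preserves $\mathcal C$ whenever $x\ge\|W\|+\|W'\|$.

Under $\gamma$ the mean of $\|W\|$ is at most $3\sqrt m$, and
$\gamma(\|W\|>(3+z)\sqrt m)\le e^{-z^2m/4}$ for $z\ge0$. Put
$\tau=7+\|W\|/\sqrt m$. Let $\Psi(W,h)$ be the density of $(W,h_A)$ under $\Prob$
with respect to $\gamma(dW)\,dh$, and let $f$ be the density of $h_A$. Integrating
over $\|W'\|\le6\sqrt m$, a set of measure at least $\frac12$, we get
\begin{align}
\Psi(W,h)\le2e^{\tau^2m/50}f(h+x\one)\qquad\text{if }|h|\le2\tau m,\quad
(\tau-1)\sqrt m\le x\le\tau\sqrt m .
\label{compare}
\end{align}
Indeed $|h+x\one-W'\one|\le4\tau m$, so the ratio of the Gaussian factors is at
most $e^{16\tau^2m^2/N}$. The tail bound for $\|W\|$ and the Cauchy-Schwarz
inequality give, for any set $\mathcal W$ of matrices,
\begin{align}
\int_{\mathcal W}\tau^{2m}e^{\tau^2m/50}\,d\gamma\le C^m\gamma(\mathcal W)^{1/2}.
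\label{CS}
\end{align}

\emph{Proof of Eq.~\eqref{soft}.} Let $y\ge1$ and $m\ge\lambda y^2$, with $\lambda$
a large constant. If $h_i\le y$ on $A$, then by Eq.~\eqref{cT} $W$ lies in the set
$\mathcal W$ where $\one_T\cdot W\one_T\le y|T|$ for all $T\subset A$.

To estimate $\gamma(\mathcal W)$, let $G(W)$ be the average of
$\max_{T\subset A'}\one_T\cdot W\one_T$ over the subsets $A'\subset A$ of size
$j\ge2$. Its mean under $\gamma$ is at least $cj^{3/2}$: let $T$ consist of one half
of $A'$, together with the spins of the other half whose total coupling to the
first is positive. Each partial derivative of $G$ is at most $2j^2/m^2$ in size, so
its Lipschitz constant is at most $2j^2/m$. On $\mathcal W$ we have $G\le yj$. With
$j=\lceil Cy^2\rceil\le m$, Gaussian concentration yields
$\gamma(\mathcal W)\le e^{-cm^2/y^2}\le e^{-c\lambda m}$.

We claim that $\E\binom{n(y)}m\le1$ for all such $y$ and $m$, and use downward
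induction on $m$. The claim is trivial for $m>N$. For $N/1000<m\le N$ the left side
is at most $4^N\gamma(\mathcal W)\le1$. For smaller $m$, Eq.~\eqref{compare} summed
over $A$ gives
\begin{align*}
\E\binom{n(y)}m\le\int_{\mathcal W}2e^{\tau^2m/50}\,
\E\binom{n(\tau\sqrt m)}m\,d\gamma(W),
\end{align*}
with $\tau$ held fixed inside the expectation. Take
$m'=\lceil\lambda\tau^2m\rceil>m$. Since $\binom nm\le\binom{m'}m(1+\binom n{m'})$,
the induction hypothesis bounds this expectation by $2(2e\lambda\tau^2)^m$. By
Eq.~\eqref{CS} the integral is at most $(C\lambda e^{-c\lambda})^m\le1$ for large
$\lambda$, which proves the claim. Equation~\eqref{soft} follows from
$(n/m)^m\le1+\binom nm$.

\emph{Proof of Eq.~\eqref{good}.} Take $A=S$. On the wall,
$h(S)=\one\cdot W\one\le k\|W\|$. For $k>N/1000$ we use that $W$ and $c_S$ are
independent under $\gamma$, so the sum is at most $4^Ne^{-L^2k/4}\le e^{-k}$.

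Let $k\le N/1000$. On the wall, $c_{S\setminus i}\ge0$ means $h_i\le2(W\one)_i$, so
$|h_S|\le2\tau k$. Averaging Eq.~\eqref{compare} over $x$ turns the surface
integral into a volume integral, with a factor $k^{-3/2}\le1$. For
$\mathcal W=\{\|W\|>L\sqrt k\}$ we obtain
\begin{align*}
\rho_S\big[h(S)>Lk^{3/2}\big]\le\int_{\mathcal W}2e^{\tau^2k/50}\,
\Prob(|h_S|\le3\tau k)\,d\gamma(W).
\end{align*}
With $y=3\tau\sqrt k$, the number of sets with $|h_S|\le3\tau k$ is at most
$\frac{e^k}{k!}(\sum_ie^{-h_i^2/y^2})^k$. Since
$\sum_ie^{-h_i^2/y^2}\le\sum_{j\ge1}e^{-(j-1)^2}n(jy)$, Eq.~\eqref{soft} bounds its
mean by $(C\tau^2)^k$. By Eq.~\eqref{CS} the sum over $S$ is at most
$C^ke^{-(L-3)^2k/8}\le e^{-k}$ for large $L$.

\paragraph{Number of crossings.}
In this section $K$ runs over powers of two, and
$r_K=\sum_{K\le k<2K}\sqrt k\,\rho(k)$. By Eq.~\eqref{rice}, crossings with size in
$[K,2K)$ occur at a rate $\asymp\sqrt N\,r_K$.

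\emph{Upper bound.} Use $V_i=(1-h_i/y)_+$ with $y=3L\sqrt K$ in
Eq.~\eqref{sumrule}. If $k<2K$ and $h(S)\le Lk^{3/2}$, then $V(S)\ge k/2$. All terms
on the left are nonnegative, and the right side is at most $C\,\E n(y)/\sqrt K$.
Equations~\eqref{good} and \eqref{soft} give
\begin{align}
r_K\le\frac CK\,\E\,n(3L\sqrt K)+Ce^{-K/2}\le C .
\label{upper}
\end{align}
Hence $\nu_N\le C\sqrt N\log N$.

\emph{Lower bound.} Let $\Lambda_m=\E h_{(m)}/\sqrt m$. For $1\le a\le M\le N/2$,
with $M$ an integer, put $\Gamma=\max(1,10\Lambda_M)$ and $Y=\Gamma\sqrt M$. Then
$Y\le40\sqrt N$ and $\Prob(n(Y)\ge M)\ge0.9$. We now use the vector field
\begin{align}
V_i=h_i\int_{\sqrt a}^Y\frac{\one_{h_i\le y}}{n(y)+a}\,\frac{dy}y,\qquad
-\dv V=\sum_{j=n(\sqrt a)+1}^{n(Y)}\frac1{j+a}
-\int_{\sqrt a}^Y\frac{n(y)}{n(y)+a}\,\frac{dy}y .
\end{align}
Since $\E n(\sqrt a)\le Ca$, we have
$\E[-\dv V]\ge0.9\log(M/a)-\log(Y/\sqrt a)-C$.

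For every set $T$ we have $V(T)\le Y\min(1,|T|/a)$. The terms of
Eq.~\eqref{sumrule} containing $\alpha_k'$ or $\bar h$ are therefore at most
$CY/\sqrt N\le C$ in size, using Eq.~\eqref{upper}. The exceptional parts of the
walls in Eq.~\eqref{good} contribute at most $CY/a$. On the remaining parts,
$n(z)\ge k/2$ at $z=2L\sqrt k$. Splitting the integral at $z$ gives
\begin{align*}
V(S)\le\min(1,k/a)\,z\,\omega(Y/z),
\end{align*}
where $\omega(x)=x$ for $x\le1$ and $\omega(x)=1+\log x$ for $x\ge1$. Altogether,
\begin{align}
\frac25\log\frac Ma-\log\Gamma\le
C\Big[1+\frac Ya+\sum_Kr_K\min\Big(1,\frac Ka\Big)\,
\omega\Big(\frac Y{\sqrt K}\Big)\Big].
\label{lower}
\end{align}

We first deduce that $\Lambda_m$ is bounded. By symmetry, $h_{(j)}$ has the law of
the linear function $h_j$ on the convex set $\mathcal C\cap\{h_1\le\dots\le h_N\}$,
so this law is log-concave. The function $\psi(y)=-\log\Prob(h_{(j)}>y)$ is then
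convex, with $\psi(0)=0$ and $\psi(\E h_{(j)})\le\E\psi(h_{(j)})=1$. Therefore
$\Prob(h_{(j)}\le y)\le y/\E h_{(j)}$.

Let $l$ be a large constant and $B_0=e^{l^3+2l}$. Suppose that $M$ exceeds a large
constant $M_0(l)$, that $\Lambda_M\le e^l$, and that $\Lambda_j>e^l$ for all
$M/B_0\le j<M$. Take $a=Me^{-l^3}$, so that $Y/a\le1$. For $ae^{-l}\le K\le M$ and
$j=\lceil Ke^{-l}\rceil$, Eq.~\eqref{soft} with $p=2$ gives
\begin{align*}
\E\,n(3L\sqrt K)\le j+CK\,\Prob\big(h_{(j)}\le3L\sqrt K\big)^{1/2}\le CKe^{-l/4}.
\end{align*}
So $r_K\le Ce^{-l/4}$ by Eq.~\eqref{upper}, and these $K$ contribute at most
$Cl^6e^{-l/4}$ to the sum in Eq.~\eqref{lower}. Smaller $K$ contribute at most
$Cl^3e^{-l}$, and larger $K$ at most $Cl^2$. The left side is at least
$\frac25l^3-l-\log10$, which is a contradiction for large $l$.

Now let $m\le N/2$, and let $M$ be the smallest index with $M\ge m$ and
$\Lambda_M\le e^l$. It exists because $\Lambda_{\lfloor N/2\rfloor}\le7$. We have
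just shown that $M\le\max(M_0,B_0m)$. Since $h_{(m)}\le h_{(M)}$, it follows that
$\Lambda_m\le C$.

Thus $\Gamma\le C$ in Eq.~\eqref{lower}. Choosing $M=B_1a$ with a large constant
$B_1$ shows that the sum over $K$ is at least $1$ for all integers
$a_0\le a\le N/2B_1$, where $a_0$ is another constant. The weights of the $r_K$ are
bounded, and decay geometrically as $K$ moves away from $a$. As $r_K\le C$, there
is a constant $B_2$ with $\sum_{a/B_2\le K\le B_2a}r_K\ge c$. This gives the second
assertion of Theorem~1. Summing over disjoint ranges gives
$\nu_N\ge c\sqrt N\log N$, and Theorem~1 is proved.

\paragraph{Nearby walls.}
We turn to Theorem~2, and first describe the walls close to a typical $J$. Let
$e_S=\one_{\partial S}/|\partial S|^{1/2}$ be the inward unit normal and
$\ell_S=\log|\partial S|$. Then
\begin{align}
0\le e_S\cdot e_{S'}
=\frac{|\partial S\cap\partial S'|}{\sqrt{|\partial S||\partial S'|}}
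\le\exp\big(-\tfrac12|\ell_S-\ell_{S'}|\big).
\label{angle}
\end{align}
With $\kappa=\sqrt{2\pi}\,\nu_N$, define the scaled distances
$d_S=\kappa\,e_S\cdot J$ and the weights $p_S=\rho_S|\partial S|^{1/2}/\kappa$.
These weights sum to one. By Theorem~1 and Eq.~\eqref{upper}, the cuts with
$\ell_S$ in any unit interval have total weight at most $C/\log N$.

There are two complementary bounds. First, for any numbers $a_S\ge0$,
\begin{align}
\Prob(d_S>a_S\text{ for all }S)\le\exp\Big(-\sum_Sp_Sa_S\Big).
\label{void}
\end{align}
Indeed, with $\lambda a_S$ in place of $a_S$ the left side is log-concave in
$\lambda\ge0$. At $\lambda=0$ it has value $1$ and derivative $-\sum_Sp_Sa_S$.

Second, if $J^0$ is on the wall of $S$ and $x\ge0$, then $J^x=J^0+xe_S/\kappa$ lies
in $\mathcal C$. We call $J^0$ its \emph{foot}. On this cylinder,
\begin{align}
\Prob(dJ)=e^{-x^2/2\kappa^2}\,p_S\,\frac{\rho_S[dJ^0]}{\rho_S}\,dx .
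\label{cyl}
\end{align}
Suppose $a_S>0$ and $a_{S'}/a_S\ge e_S\cdot e_{S'}$ for all $S,S'$. If $S$ minimizes
$d_S/a_S$, then $d_{S'}\ge d_S\,e_S\cdot e_{S'}$ for all $S'$, so $J$ has a foot on
the wall of $S$. For such numbers Eq.~\eqref{cyl} gives
\begin{align}
\Prob(d_S\le a_S\text{ for some }S)\le\sum_Sp_Sa_S .
\label{union}
\end{align}

\emph{Blocks.} Fix $U\ge2$. Below, $o(1)$ and ``with high probability'' refer to
$N\to\infty$ at fixed $U$. The \emph{double limit} means $N\to\infty$ followed by
$U\to\infty$. Put
\begin{align*}
w=(\log N)^{1/2},\qquad v=(\log N)^{1/4},\qquad \eta=1/\log N,
\end{align*}
and note that $e^{-v}$ is smaller than every power of $\eta$. Block $b\in\mathbb Z$
consists of the cuts with $bw\le\ell_S<(b+1)w$. Its weight is at most $C/w$. Let
$m_b$ be the minimum of $d_S$ over the block, attained at $S_b$.

Let $\mathcal B=w\mathbb Z+[-v,v]$. Call $J$ \emph{regular} if $d_S>\eta$ for all
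$S$, and $d_S>U+1$ whenever $\ell_S\in\mathcal B$. Apply Eq.~\eqref{union} with
$a_S=\eta$ and with $a_S=(U+1)\exp(-\frac12\operatorname{dist}(\ell_S,\mathcal B))$.
It shows that regularity fails with probability at most $\eta+CUv/w=o(1)$.

Call $b$ \emph{active} if $J$ is regular and $m_b\le U$, and let $Z$ be the number
of active blocks. For active $b$ we have $\ell_{S_b}\notin\mathcal B$, so
\begin{align}
e_{S_b}\cdot e_{S'}\le e^{-v/2}\qquad\text{for all $S'$ outside block $b$.}
\label{orth}
\end{align}
Hence $d_{S'}\ge m_b\,e_{S_b}\cdot e_{S'}$ for all $S'$, by regularity outside the
block and by minimality inside it. So $J$ has a foot on the wall of $S_b$.

Let $\Q$ denote the following law, and also its expectation. Choose $S$ with
probability $p_S$ and $J^0$ from $\rho_S[\cdot]/\rho_S$. Independently, choose $x$
uniformly in $[0,U]$ and a Gaussian $J'$. By Eq.~\eqref{cyl}, for all $F\ge0$,
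\begin{align}
\frac1U\,\E\sum_{b\text{ active}}F(S_b,J,J')\le\Q\,F(S,J^x,J').
\label{foot}
\end{align}
In particular $\E Z\le U$. The same argument applies to distances up to $U+1$, and
shows that with high probability no $m_b$ is within $\eta$ of $1$ or of $U$.

Inequality \eqref{foot} is almost an equality. Collect the blocks into a fixed
number $j$ of groups, each of weight $1/j+o(1)$. By Eq.~\eqref{void}, each group
contains an active block with probability at least $1-e^{-U/j}-o(1)$. Since $j$ is
arbitrary, $\E[Z;\mathcal G]\ge U-o(1)$ for any event $\mathcal G$ of high
probability. Thus the two sides of Eq.~\eqref{foot} differ by $o(1)$, uniformly in
$|F|\le1$, and $J^x$ lies in $\mathcal G$ with high $\Q$-probability.

\emph{The number of active blocks.} Let $\chi_b=\one_{m_b\le1}$ and
$\zeta_b=U^{-1}\one_{m_b\le U}$. Then
\begin{align*}
\prod_b(1-\zeta_b)-\prod_b(1-\chi_b)=\sum_b(\chi_b-\zeta_b)F_b,\qquad
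F_b=\prod_{b'<b}(1-\chi_{b'})\prod_{b'>b}(1-\zeta_{b'}).
\end{align*}
The mean of this sum on the regular event is
$U\,\Q[(\one_{x\le1}-U^{-1})F_b(J^x)]+o(1)$, where $b$ is now the block of $S$. With
high probability $\ell_S\notin\mathcal B$, so passing from $J^x$ to $J^0$ changes
each other $m_{b'}$ by at most $Ue^{-v/2}<\eta$. Hence $F_b(J^x)=F_b(J^0)$ with high
probability. As $F_b(J^0)$ is independent of $x$, the mean is $o(1)$. By
Eq.~\eqref{void},
\begin{align}
\E(1-1/U)^Z=\Prob(d_S>1\text{ for all }S)+o(1)\le e^{-1}+o(1).
\end{align}
For $X=Z/U$ we have $\E X\le1$ and $(1-1/U)^Z\ge e^{-X}-1/U$. It follows that
\begin{align*}
\E\big[e^{-X}-e^{-1}+e^{-1}(X-1)\big]\le1/U+o(1).
\end{align*}
The function in brackets is convex, nonnegative and vanishes only at $X=1$. So
$Z/U\to1$ in probability in the double limit.

Let $g_b=e_{S_b}\cdot J'$ for active $b$, and $g_b=0$ otherwise. Given $J$, the $g_b$
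of the active blocks are standard Gaussians with correlations at most $e^{-v/2}$.
Their number is bounded in probability at fixed $U$, so they become independent as
$N\to\infty$. The law of large numbers and Kolmogorov's maximal inequality give, in
probability in the double limit,
\begin{align}
\frac{\sqrt{2\pi}}U\sum_b(g_b)_-\to1,\qquad
\frac1U\max_{b_0}\Big|\sum_{b>b_0}g_b\Big|\to0 .
\label{LLN}
\end{align}

\paragraph{Loss of memory.}
A wall with $g_b<0$ is approaching. We show that moving $J$ onto such a wall
usually leaves the earlier ground states unchanged.

Fix $u>0$ and put $\theta=-u/\kappa$. A tilde marks quantities computed from
$\tilde J=J(\theta)$ and $\tilde J'=J'(\theta)$ relative to the ground state
$\tilde s$ of $\tilde J$. For instance, $\tilde e_S$ has entries
$\tilde s_i\tilde s_j/|\partial S|^{1/2}$ on $\partial S$, so
$|\tilde e_{S'}\cdot e_S|\le e_{S'}\cdot e_S$. By stationarity the results above
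hold for these quantities too. We work on the event that $J$ and $\tilde J$ are
both regular.

Call an active block $b$ \emph{harmful} if replacing $J$ by its foot on the wall of
$S_b$, at fixed $J'$, changes the ground state at angle $\theta$. We claim that, in
probability in the double limit,
\begin{align}
\frac1U\sum_{b\text{ harmful}}(g_b)_-\to0 .
\label{harm}
\end{align}
If $b$ is harmful, some cut $S'$ satisfies
\begin{align}
\eta<\tilde d_{S'}\le m_b\,\tilde e_{S'}\cdot e_{S_b}.
\label{offend}
\end{align}
By Eq.~\eqref{orth} this cut lies in block $b$, and so $\tilde m_b\le m_b$.

Let $R$ be the cut on which the two ground states differ, and let $b^*$ be its
block. If they agree, put $b^*=-\infty$ and $e_R=0$. The single block $b^*$ is
negligible in Eq.~\eqref{harm} by the second limit in Eq.~\eqref{LLN}. We treat the
blocks above and below it separately.

\emph{Blocks above $b^*$.} These walls persist from one ground state to the other.
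Since $\tilde e_R=-e_R$, we have
$d_R\cos\theta+\tilde d_R=\kappa|\sin\theta|\,e_R\cdot J'$. Given $J$, the vector
$e_R$ is constant on each polyhedron of values of $J'$ with a given $\tilde s$.
Gaussian integration by parts on these polyhedra leaves only boundary terms. After
averaging over $J$ they give
\begin{align*}
\E\,e_R\cdot J'\le|\sin\theta|\sum_S\rho_S|\partial S|^{1/2}
=\kappa|\sin\theta|\le u .
\end{align*}
So $d_R$ and $\tilde d_R$ are bounded in probability.

Let $b>b^*$ be active. Then $|\partial R|\le e^{-v}|\partial S_b|$. The cut $T$
given by the symmetric difference of $S_b$ and $R$ thus lies in block $b$, and
$|\partial T|/|\partial S_b|\to1$. Energy differences add, so
$\tilde c_T=c_{S_b}(\tilde J)+\tilde c_R$. Consequently
$\tilde m_b\le\tilde d_T=m_b-ug_b+o(1)$. We can also exchange the roles of the two
angles. For all $b>b^*$ this yields
\begin{align*}
ug_b-o(1)\le\min(m_b,U)-\min(\tilde m_b,U)\le u\tilde g_b+o(1).
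\end{align*}
Each inequality holds without error if $b$ is inactive at the angle concerned, so
the sum of all errors is $o(1)$ in probability. In particular
$\tilde g_b-g_b\ge-o(1)$. If $b$ is harmful, the middle term is nonnegative, so
$\tilde g_b\ge-o(1)$ and $\tilde g_b-g_b\ge(g_b)_--o(1)$. Therefore
\begin{align*}
\sum_{b>b^*,\ b\text{ harmful}}(g_b)_-\le\sum_{b>b^*}(\tilde g_b-g_b)+o(1).
\end{align*}
After division by $U$ the right side vanishes in the double limit, by
Eq.~\eqref{LLN}.

\emph{Blocks below $b^*$.} Here the point is that distant ground states have
different soft spins. Put $\hat h_i=\sum_jJ_{ij}\tilde s_i\tilde s_j$. For $r\ge2$
and $1\le y\le\sqrt r$ we claim that
\begin{align}
\sum_i\Prob\big(h_i\le y,\ |\hat h_i|\le y,\ |R|\ge r,\ \|J\|\le6\sqrt N\big)
\le\frac{Cy^3}{\sqrt r}.
\label{twosoft}
\end{align}
Fix $i$, $J'$ and $\tilde s$. Divide the other spins into sets $I_\pm$ according to
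the sign of $\tilde s_i\tilde s_j$, and let $M_\pm(s)$ be the mean magnetizations of
these sets. Let $D$ be the array of couplings of the frustrated triangle
\begin{align*}
\sum_{j<l}D_{jl}s_js_l=\tfrac12\big(s_iM_+-s_iM_-+M_+M_-\big).
\end{align*}
This form is multilinear in $(s_i,M_+,M_-)\in[-1,1]^3$. Its maximum is $\frac12$,
and both $s\equiv1$ and $\tilde s$ attain it. So adding $xD$ to $J$, with $x\ge0$,
preserves both ground states. It fixes $h_i$ and raises $\hat h_i$ by $x$.

On the event in Eq.~\eqref{twosoft} we have $|I_\pm|\ge r/2$ and
$|I_+||I_-|\ge crN$. The total couplings of $i$ to $I_\pm$ are
$(h_i\pm\hat h_i)/2$. Hence $|D|^2\le C/r$ and $|J\cdot D|\le C/\sqrt r$. The
translates of the event by $3jyD$, for integers $0\le j\le\sqrt r/y$, therefore
each have at least a constant times its measure. They are disjoint, also for
different $\tilde s$, and lie in $\{h_i\le y\}$. So the sum in Eq.~\eqref{twosoft}
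is at most $C(y/\sqrt r)\,\E n(y)$, and Eq.~\eqref{soft} proves the claim.

Three more facts hold with high probability. First, $\|J\|\le6\sqrt N$. Second,
$\hat h_i=\tilde h_i\cos\theta+o(1)$ uniformly in $i$, because
$J=\tilde J\cos\theta-\tilde J'\sin\theta$, the array $\tilde J'$ is independent of
$\tilde s$, and $|\theta|\sqrt{N\log N}\to0$. Third, every cut with $d_S\le U$ has
$h(S)\le k^{3/2}\log N$, and likewise with tildes. This follows from
Eq.~\eqref{cT}, since a union bound over sets and gauges gives
$\one_S\cdot J\one_S\le Ck^{3/2}\sqrt{\log N}$ for all $S$.

Suppose now that $b<b^*$ is harmful. Let $S=S_b$, take $S'$ from
Eq.~\eqref{offend}, and call their sizes $k$ and $k'$. Then $|R|\ge e^vk/2$, so
$k\le Ne^{-v}$. Since $e_S\cdot e_{S'}\ge\eta/U$, Eq.~\eqref{angle} gives
$k'\le k\log^3N$ and
\begin{align*}
(\eta/U)^2\,kN/2\le|\partial S\cap\partial S'|\le N|S\cap S'|+kk'.
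\end{align*}
Thus $|S\cap S'|\ge k/\log^3N$. By the third fact, at least half of these spins
have both $h_i$ and $\tilde h_i$ at most $\sqrt k\log^{10}N$. Let $K$ be the power
of two with $K\le k<2K$. Apply Markov's inequality to Eq.~\eqref{twosoft} with
$y=2\sqrt K\log^{10}N$ and $r=e^vK/2$, and sum over the possible $K$. The
probability that any block below $b^*$ is harmful is at most
$Ce^{-v/2}\log^{34}N+o(1)=o(1)$. This completes the proof of Eq.~\eqref{harm}.

\paragraph{Poisson limit.}
We can now show that a crossing says nothing about what preceded it. This is a
one-sided form of Mecke's characterization of the Poisson process \cite{Mecke}.

Fix $u_1,\dots,u_n>0$. Let $\mathcal E$ be an event determined by which of the
ground states at the angles $-u_j/\kappa$ and $0^-$ coincide. Let $\Prob^0$ be the
law seen from a typical crossing, placed at angle $0$. By Eqs.~\eqref{rice} and
\eqref{foot},
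\begin{align*}
\Prob^0(\mathcal E)
=\sqrt{2\pi}\;\Q\big[(e_S\cdot J')_-\,\one_{\mathcal E}(J^0,J')\big]
\ge\E\Big[\one_{\mathcal E}\,\frac{\sqrt{2\pi}}U\,{\sum_b}'\,(g_b)_-\Big],
\end{align*}
where the primed sum omits the blocks which are harmful for some $u_j$. By
Eqs.~\eqref{LLN} and \eqref{harm}, the factor multiplying $\one_{\mathcal E}$ tends
to one in probability in the double limit. The left side does not depend on $U$, so
$\Prob^0(\mathcal E)\ge\Prob(\mathcal E)-o(1)$. The same holds for the complement.
Hence
\begin{align}
\Prob^0(\mathcal E)-\Prob(\mathcal E)\to0 .
\label{palm}
\end{align}

Measure angles in units of $1/\nu_N$, and fix a finite union $I$ of bounded
intervals to the left of $0$. Let $P_N(x)$ be the probability that $I\cup(0,x]$
contains no crossing. Decompose according to the position $z$ of the first crossing
after $0$. Stationarity, Eq.~\eqref{palm} and bounded convergence give
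\begin{align*}
P_N(0)-P_N(x)=\int_0^x\Prob^0\big(\text{no crossing in }(I-z)\cup(-z,0)\big)\,dz
=\int_0^xP_N(z)\,dz+o(1),
\end{align*}
uniformly for bounded $x$. Therefore $P_N(x)=P_N(0)e^{-x}+o(1)$. By induction on the
number of intervals, every finite union $I$ is empty with limiting probability
$e^{-|I|}$. Kallenberg's criterion gives the Poisson limit.

The number of crossings in a window of length $x$ has mean exactly $x$, as does its
Poisson limit, so it is uniformly integrable. Its mean absolute deviation is thus at
most $\sqrt x+o(1)$. Dividing $[0,\pi\nu_N/2]$ into such windows and letting
$x\to\infty$ proves the first part of Eq.~\eqref{conseq}. Finally,
$\Prob(|q_\epsilon|=1)$ is the probability that a window of length
$\nu_N\arctan\epsilon$ is empty. It is monotone in $\epsilon$, so pointwise
convergence in the variable $\nu_N\epsilon$ implies the second part. This proves
Theorem~2.

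\paragraph{Discussion.}
The estimate of $\sqrt N$ crossings in Refs.~\cite{BKM,Aspelmeier} is correct for
crossings which flip a finite fraction of the spins, but these make up only a
fraction of order $1/\log N$ of the total. By Eq.~\eqref{conseq}, the peak at
$|q|=1$ in the zero-temperature overlap distribution decays at bond distances of
order $1/(\sqrt N\log N)$. It has already disappeared at the distance $N^{-1/2}$
usually associated with the onset of chaos. Our results concern the positions and
sizes of the crossings, and give no new bound on $\mu$.

The logarithm is also the reason for the Poisson law. Within one mean spacing each
scale is unlikely to produce a crossing, but there are many scales, and their walls
are almost orthogonal.

We have not shown that $\nu_N/(\sqrt N\log N)$ converges. Extrapolating the replica
result of Ref.~\cite{LMW}, a density of states $0.32\,(1-q)^{-3/2}$, suggests the
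limit $0.32/\sqrt\pi\approx0.18$. One may also vary the bonds in several random
directions at once. The last part of our proof indicates that a crossing preserves
the walls of larger scales and renews those of smaller scales. We therefore
conjecture that the resulting ground state phase diagram converges to the nested
random tessellation of Nagel and Weiss \cite{NW}, whose sections by lines are
Poisson processes.

\end{document}
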